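# THE EXACT CONVERGENCE CURVES OF TWO–TERM AND THREE–TERM CONJUGATE GRADIENT METHODS FOR GENERAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sequences of gradient norms can be produced by conjugate gradient methods on functions that are bounded below and have a Lipschitz gradient. For strong Wolfe steps with $\sigma<\frac12$, we give a necessary and sufficient series condition for the two–term family $|\beta_k|\le\beta_k^{FR}$, for the three–term family of Khoshsimaye-Bargard and Ashrafi, and for the Fletcher–Reeves method with Powell's restart test. Four variables suffice to realize every admissible sequence. The last method is optimal in a strong sense: each of its convergence curves is also a curve of every method that takes the linear conjugate gradient direction as long as finitely many recent orthogonality relations hold. This class contains the standard formulas, but not methods with periodic restarts or angle tests. The realizing functions have unbounded level sets. A separate $C^\infty$ example with bounded level sets shows that no method in the class guarantees $\|g_k\|\to0$.

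**Key words:** *unconstrained optimization, three–term conjugate gradient method, global convergence, convergence curve, restart*

**Mathematics Subject Classification:** *90C30, 65K05, 90C60*

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth but not necessarily convex. A classical conjugate gradient (CG) method takes the steps $x_{k+1}=x_k+\alpha_kd_k$ along
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$
where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The step length usually obeys the strong Wolfe conditions
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.3}$$
Throughout, $0<\delta<\sigma<\frac12$. By the *exact* line search we mean the choice of the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$.

For the Fletcher–Reeves (FR) parameter $\beta_k^{FR}=\|g_{k+1}\|^2/\|g_k\|^2$ of [6], Zoutendijk [21] and Al–Baali [1] proved
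$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.4}$$
under the exact and the strong Wolfe line search, respectively. Gilbert and Nocedal [7] extended this result to all parameters with $|\beta_k|\le\beta_k^{FR}$; see [4, 15] for later refinements. The FR method can nevertheless jam, as Powell [17] explained, and many modifications try to prevent this [10]. They include Powell's restart test, hybrids with the Polak–Ribière–Polyak parameter $\beta_k^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$, and three–term directions [16, 20].

Khoshsimaye-Bargard and Ashrafi [12] combined the last two ideas. Their family is
$$d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k,\qquad
\nu_k=\begin{cases}\beta_k\dfrac{g_{k+1}^Td_k}{g_{k+1}^Ty_k},&g_{k+1}^Tg_k\le0,\\[2mm]0,&\text{otherwise},\end{cases}\tag{1.5}$$
with $|\beta_k|\le\beta_k^{FR}$. They test it with the parameter of Li and Cao [14],
$$\beta_k^{DPRP}=\frac{\beta_k^{PRP}}{1+\mu|g_{k+1}^Tg_k|/\|g_{k+1}\|^2},\qquad\mu\ge1,\tag{1.6}$$
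and their convergence statement is again (1.4).

Since all these methods share (1.4), that statement cannot tell whether a modification improves anything for general functions. We therefore ask exactly which sequences $a_k=\|g_k\|$ a method can produce. Let $f$ range over the functions that are bounded below and have a Lipschitz gradient, allow all steps satisfying (1.3), and put $S_k=\sum_{j\le k}a_j^{-2}$. We prove the following for bounded positive sequences.

- The FR method with Powell's restart test can produce $(a_k)$ if and only if $\sum a_{k+1}/\sqrt{S_k}<\infty$. Every CG method in the sense of Definition 2.2 can produce all these sequences. Hence no such method admits a better guarantee on its gradient norms.
- The two–term family $|\beta_k|\le\beta_k^{FR}$ can produce $(a_k)$ if and only if $\sum\big(1/S_k+|a_{k+1}-a_k|/\sqrt{S_k}\big)<\infty$.
- For the family (1.5), the same criterion holds with an explicit larger quantity in place of $S_k$. The third term permits sequences that even the FR method cannot produce.

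Questions of this kind are classical for linear systems. Hestenes and Stiefel [11] showed that the residual norms of linear CG are arbitrary, and Greenbaum, Pták and Strakoš [9] described the convergence curves of GMRES. We know of no such description for nonlinear CG. The closest results are worst-case bounds for strongly convex functions [5] and for methods with modified restart tests [3].

Prescribing the iterates and then interpolating is the approach of Powell [18] and of Cartis, Gould and Toint [2]. Kuruzov, Dorofeev and Gasnikov [13] recently used orthogonal gradients to force a class of subspace methods onto one trajectory in the strongly convex case.

Section 2 describes the methods and the series. Section 3 proves that our conditions are necessary, and Section 4 that they are sufficient. Section 5 compares the methods and treats bounded level sets. Section 6 concludes.

## 2 The Methods and Their Convergence Curves

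We consider infinite runs with $g_k\ne0$ for all $k$. The sequence $(\|g_k\|)_{k\ge0}$ is called the *convergence curve* of the run.

**Algorithm 2.1.**

**Step 0.** Take $x_0\in\mathbb R^n$, $d_0=-g_0$ and $k=0$.

**Step 1.** Find $\alpha_k>0$ by the line search and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 2.** Choose any $\beta_k$ with $|\beta_k|\le\beta_k^{FR}$. Form $d_{k+1}$ by (1.2) in the *two–term family* and by (1.5) in the *three–term family*.

**Step 3.** Increase $k$ by one and return to Step 1.

We write TTCG for the three–term member with parameter (1.6). We write FRP for the two–term member that uses Powell's test:
$$\beta_k=\begin{cases}0,&|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2,\\ \beta_k^{FR},&\text{otherwise}.\end{cases}$$

To compare these methods with arbitrary formulas, we use two properties of linear CG:
$$d_k\text{ is a positive multiple of }-\sum_{j\le k}g_j/\|g_j\|^2,\tag{2.1}$$
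$$g_k^Tg_j=g_k^Td_j=0\qquad\text{for }0<k-j\le m.\tag{2.2}$$

**Definition 2.2.** A line search method is a *CG method of order $m\ge1$* if its direction $d_k$ satisfies (2.1) whenever (2.1) holds at all earlier indices and (2.2) holds at all indices up to $k$. A *CG method* is a CG method of some finite order.

Order one covers every formula that reduces to the FR update when the steps are exact and consecutive gradients are orthogonal. Examples are the FR, PRP, PRP+, Hestenes–Stiefel, Dai–Yuan, Dai–Liao and Hager–Zhang formulas (see [10]), the hybrid of [7], the method of [20], FRP and TTCG. The two–loop recursion shows that L–BFGS with $m$ pairs and scalar initial matrices has order $m$. Periodic restarts and angle tests are not covered.

For a positive sequence $a=(a_k)$, put $\|a\|=\sup_ka_k$, $\gamma_k=a_{k+1}/a_k$ and $S_k=\sum_{j=0}^ka_j^{-2}$. Define
$$Z(a)=\|a\|^2+\sum_{k\ge0}\frac1{S_k},\qquad P(a)=\|a\|^2+\sum_{k\ge0}\frac{a_{k+1}}{\sqrt{S_k}},$$
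$$F(a)=\|a\|^2+\sum_{k\ge0}\Big(\frac1{S_k}+\frac{|a_{k+1}-a_k|}{\sqrt{S_k}}\Big).$$
The effect of the third term is measured by $T_k=B_k^2+a_k^{-2}$, where
$$B_0=0,\qquad B_{k+1}^2=B_k^2+\Big(\frac1{a_k}+\frac1{\gamma_k}\min\Big\{B_k,\frac1{a_{k+1}}\Big\}\Big)^2.\tag{2.3}$$
The sequence $T_k$ is increasing, and $T_k\ge S_k$. Replacing $S_k$ by $T_k$ in $P$ and $F$ defines $P^*(a)$ and $F^*(a)$.

The constants implied by $\lesssim$ and $\asymp$ depend only on $\delta$, $\sigma$ and $m$.

## 3 Global Convergence Property

**Assumption 3.1.** The function $f$ is bounded below, and its gradient is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

Put $\Delta=f(x_0)-\inf f$. For a run of Algorithm 2.1, write $a_k=\|g_k\|$ and
$$q_k=-\frac{g_k}{a_k},\qquad u_k=\frac{d_k}{a_k^2},\qquad r_k=\frac{\beta_k}{\beta_k^{FR}},\qquad\rho_k=-g_k^Tu_k.$$
Let $b_k$ be the norm of the component of $u_k$ orthogonal to $g_k$. Then $\|u_k\|^2=b_k^2+\rho_k^2/a_k^2$.

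The two–term part of the first lemma is due to [1, 7], and its descent bound is stated in [12].

**Lemma 3.2.** *Under* (1.3)*, Algorithm 2.1 satisfies*
$$\tau:=\frac{1-2\sigma}{1-\sigma}\le\rho_k\le\frac1{1-\sigma}<2.$$
*Moreover, $\|u_k\|^2\le4S_k$ in the two–term family and $\|u_k\|^2\le16T_k$ in the three–term family.*

*Proof.* We use induction, starting from $\rho_0=1$ and $b_0=0$.

*Case (i): the update is* (1.2). Here $u_{k+1}=q_{k+1}/a_{k+1}+r_ku_k$. Thus $|\rho_{k+1}-1|\le\sigma\rho_k$, which preserves the bounds on $\rho_k$. Also
$$b_{k+1}^2\le\|u_k\|^2\le b_k^2+4/a_k^2.$$
This proves the two–term claim.

*Case (ii): the first branch of* (1.5) *is used.* Let $\zeta=q_{k+1}^Tq_k\le0$, let $Q$ be the orthogonal projector onto $q_{k+1}^\perp$, and put $\lambda=q_{k+1}^Tu_k/(\gamma_k-\zeta)$. The vector
$$u_k-\frac{g_{k+1}^Tu_k}{g_{k+1}^Ty_k}y_k=u_k+\frac{\lambda}{a_k}y_k$$
is orthogonal to $q_{k+1}$, and $Qy_k=a_kQq_k$. Therefore
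$$u_{k+1}=q_{k+1}/a_{k+1}+r_kQ(u_k+\lambda q_k).\tag{3.1}$$
In particular, $\rho_{k+1}=1$. Since $q_{k+1}^T(u_k+\lambda q_k)=\gamma_k\lambda$, we obtain
$$b_{k+1}^2=r_k^2\big[b_k^2+(\rho_k/a_k+\lambda)^2-\gamma_k^2\lambda^2\big].\tag{3.2}$$
Decomposing $u_k$ along $q_k$ gives the first of the following bounds, and (1.3) gives the second:
$$|\lambda|\le\frac{\rho_k|\zeta|/a_k+b_k}{\gamma_k+|\zeta|}\le\frac2{a_k}+\frac{b_k}{\gamma_k},\qquad|\lambda|\le\frac{\sigma\rho_k}{\gamma_ka_{k+1}}\le\frac1{\gamma_ka_{k+1}}.$$

In both cases, then,
$$b_{k+1}^2\le b_k^2+\Big(\frac4{a_k}+\frac1{\gamma_k}\min\Big\{b_k,\frac1{a_{k+1}}\Big\}\Big)^2.$$
Comparison with (2.3) gives $b_k\le4B_k$ for every $k$, and hence $\|u_k\|^2\le16T_k$. □

**Lemma 3.3.** *Under Assumption 3.1 and* (1.3)*, Algorithm 2.1 satisfies*
$$\|a\|^2\le2L\Delta,\qquad\|y_k\|\ge\frac{\rho_k}{2\|u_k\|},\qquad\sum_k\frac{\|y_k\|}{\|u_k\|}\le\frac{L\Delta}{\delta\tau}.\tag{3.3}$$

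*Proof.* The first bound follows from $\inf f\le f(x_k-g_k/L)\le f_0-a_k^2/(2L)$. The second follows from $y_k^Tu_k\ge(1-\sigma)\rho_k$. For the third, sum the inequalities
$$f_k-f_{k+1}\ge\frac{\delta\rho_k\|x_{k+1}-x_k\|}{\|u_k\|}\ge\frac{\delta\tau\|y_k\|}{L\|u_k\|}.\qquad\square$$

**Theorem 3.4.** *Let Assumption 3.1 hold. With strong Wolfe steps,*

1. *$F(a)\lesssim L\Delta$ for the two–term family;*
2. *$F^*(a)\lesssim L\Delta$ for the three–term family;*
3. *$P(a)\lesssim L\Delta$ for FRP.*

*With the exact line search, $Z(a)\le4L\Delta$ for both families.*

*Proof.* We have $\|y_k\|\ge|a_{k+1}-a_k|$. So Lemmas 3.2 and 3.3 give the first two claims.

Consider FRP. If $d_k$ is a restart direction or $k=0$, then $\|y_k\|\ge a_k/2$ by (3.3). Otherwise $g_k^Ty_{k-1}\ge0.8a_k^2$, so that $\|y_{k-1}\|\ge0.8a_k$. With $y_{-1}=0$, it follows that
$$a_{k+1}\le a_k+\|y_k\|\le3\|y_k\|+\tfrac54\|y_{k-1}\|.$$
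Divide by $\sqrt{S_k}$ and sum, using $S_k\ge S_{k-1}$, Lemma 3.2 and (3.3).

With exact steps, $\nu_k=0$, $\rho_k=1$ and $\|u_{k+1}\|^2=r_k^2\|u_k\|^2+a_{k+1}^{-2}$. Hence $\|u_k\|^2\le S_k$. The slope of $f$ at distance $t$ along the search ray is at most $Lt-1/\|u_k\|$, and it is negative before $x_{k+1}$. Thus $f_k-f_{k+1}\ge1/(2LS_k)$. The bound $\|a\|^2\le2L\Delta$ holds as before. □

**Remark 3.5.** If $a_k$ is bounded above and away from zero, then $T_k=O(k)$ and $F^*(a)=\infty$. So (1.4) holds for the three–term family. The same argument applies under the hypotheses of [12], namely a bounded level set and a Lipschitz gradient near it. Indeed, $\|a\|$ is then finite, and the other estimates use Lipschitz continuity only between iterates.

This supplies a proof of [12, Theorem 3.6]. The argument given there treats each branch of (1.5) as if it were taken at every iteration. It also uses $\alpha_kd_k\to0$, which can fail by Theorem 5.2 below.

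Hybrid parameters such as (1.6) obey a further restriction. The distinction between short and long steps in its proof follows the idea of Property (∗) in [7].

**Theorem 3.6.** *Let Assumption 3.1 and* (1.3) *hold, and suppose that Algorithm 2.1 also satisfies $|\beta_k|\le|\beta_k^{PRP}|$. Then*
$$\sum_k\frac{a_{k+1}}{\sqrt{T_k}\,\log(2+T_k)}<\infty.\tag{3.4}$$
*In the two–term family, $T_k$ may be replaced by $S_k$.*

*Proof.* Put $\varepsilon=\tau/12$ and $X_k=a_k\|u_k\|$. Call step $k$ *short* if $\|y_k\|\le\varepsilon a_{k+1}$.

At a short step, $\gamma_k\le2$, $g_{k+1}^Tg_k>0$ and $|r_k|\le\varepsilon$. By (3.3), $\tau/(2\|u_k\|)\le2\varepsilon a_k$, so $X_k\ge3$. Consequently
$$X_{k+1}\le1+2\varepsilon X_k\le X_k/2.$$

Step $0$ is not short, because $X_0=1$. Let $i,\dots,j$ be a maximal block of short steps. Since $X_i\le4\|a\|\sqrt{T_i}$, its length is at most $C\log(2+T_i)$, where $C$ is independent of the block. Step $i-1$ is not short, so
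$$a_{k+1}\le\varepsilon^{-1}\sum_{l=i-1}^k\|y_l\|\qquad(i\le k\le j).$$
The block therefore contributes at most $C\varepsilon^{-1}\sum_{l=i-1}^j\|y_l\|/\sqrt{T_l}$ to (3.4). Any other step contributes at most a constant times $\|y_k\|/\sqrt{T_k}$. The total is finite by Lemmas 3.2 and 3.3. The two–term proof is identical. □

## 4 Exactness of the Convergence Conditions

For a method or family $M$ and a specified line search, let $\mathcal C_M(a)$ be the infimum of $L\Delta$ over all its runs with $\|g_k\|=a_k$ for every $k$. The infimum ranges over all dimensions, functions satisfying Assumption 3.1, starting points and admissible steps. Thus $a$ is a convergence curve of $M$ exactly when $\mathcal C_M(a)<\infty$.

We need the extension theorem of Whitney and Glaeser.

**Lemma 4.1.** [8, 19] *Let $h:E\to\mathbb R$ and $G:E\to\mathbb R^n$ be defined on a set $E\subset\mathbb R^n$. Suppose that, for all $x,x'\in E$,*
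$$\|G(x')-G(x)\|\le A\|x'-x\|,\qquad|h(x')-h(x)-G(x)^T(x'-x)|\le A\|x'-x\|^2.$$
*Then $h$ extends to a differentiable function on $\mathbb R^n$ whose gradient extends $G$ and has Lipschitz constant at most $C_nA$.*

**Lemma 4.2.** *Let $x(t)$ be a polygonal path in $\mathbb R^n$, parametrized by arc length from $t=0$. Let $G(t)\in\mathbb R^n$ be $3$–Lipschitz, with*
$$0<\Theta:=\sup\|G\|^2+\int|G^T\dot x|\,dt<\infty.$$
*Let $I$ be a set of parameters such that, for some $c>0$,*
$$\|x(t)-x(t')\|\ge c|t-t'|\qquad(t,t'\in I).\tag{4.1}$$
*Then some $f$ satisfies Assumption 3.1 with $L\le C$ and $|f|\le C\Theta$, where $C=C(c,n)$, and*
$$f(x(t))=\int_0^tG^T\dot x\,ds,\qquad\nabla f(x(t))=G(t)\qquad(t\in I).$$

*Proof.* The Taylor remainder between $t$ and $t'$ equals $\int_t^{t'}(G(s)-G(t))^T\dot x\,ds$, whose absolute value is at most $\frac32|t-t'|^2$. By (4.1), Lemma 4.1 applies on $x(I)$ and gives an extension $\tilde f$.

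Within distance $3\sqrt\Theta$ of $x(I)$ we have $|\tilde f|\le C\Theta$ and $\|\nabla\tilde f\|\le C\sqrt\Theta$. Mollifying an indicator function gives a cutoff $\chi$ that is supported in this neighborhood, equals $1$ near $x(I)$, and satisfies $\|\nabla\chi\|\le C/\sqrt\Theta$ and $\|\nabla^2\chi\|\le C/\Theta$. Take $f=\chi\tilde f$. □

We mostly use this lemma as follows. Suppose that vectors $g_k,u_k$ and lengths $\ell_k$ satisfy
$$\|g_k\|=a_k,\qquad g_k^Tu_k=-1,\qquad-\sigma\le g_{k+1}^Tu_k\le0,\qquad\ell_k\ge\|y_k\|.$$
Put $x_{k+1}=x_k+\ell_ku_k/\|u_k\|$, and let $G$ interpolate the $g_k$ linearly along the edges. If (4.1) holds at the vertices, we obtain a function with
$$f_k-f_{k+1}=\frac{\ell_k(1+|g_{k+1}^Tu_k|)}{2\|u_k\|}.$$
Hence (1.3) holds. When $c$ and $n$ depend only on $m$, we also have
$$L\Delta\lesssim\|a\|^2+\sum_k\frac{\ell_k}{\|u_k\|}.\tag{4.2}$$
To secure (4.1), we keep the directions in a cone $\{u:e^Tu\ge c\|u\|\}$, where $e$ is a unit vector.

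**Lemma 4.3.** *Let $m\ge1$.*

(a) *If $P(a)<\infty$, there is a function on $\mathbb R^{m+3}$ with $L\Delta\lesssim P(a)$ on which all CG methods of order $m$ have a common run with curve $a$. Its steps are exact and also satisfy* (1.3).

(b) *If $Z(a)<\infty$, there is such a function and common run with exact steps and $L\Delta\lesssim Z(a)$.*

*Proof.* Fix a unit vector $e$. Put $c=(m+2)^{-1/2}$, $S_{-1}=0$ and
$$\pi_k=ca_k\big(\sqrt{S_k}-\sqrt{S_{k-1}}\big)\in(0,c].$$
We choose unit vectors $q_k$ with $e^Tq_k=\pi_k$, and set $g_k=-a_kq_k$ and $u_k=\sum_{j\le k}q_j/a_j$. We require $q_{k+1}$ to be orthogonal to
$$V_k=\operatorname{span}\{u_{k-m},q_{k-m+1},\dots,q_k\},$$
where vectors with negative indices are omitted. These requirements give (2.2), as well as $\|u_k\|^2=S_k$ and $e^Tu_k=c\|u_k\|$.

They can be met inductively. The vectors listed in $V_k$ are mutually orthogonal, so the projection of $e$ on $V_k$ has squared norm at most $(m+1)c^2=1-c^2$. Its projection on $V_k^\perp$ therefore has norm at least $c\ge\pi_{k+1}$. Since $\dim V_k^\perp\ge2$, a suitable $q_{k+1}$ exists.

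Take $\ell_k=\|y_k\|=(a_k^2+a_{k+1}^2)^{1/2}$. All directions lie in one cone, so (4.1) holds on the whole path. By Definition 2.2, every CG method of order $m$ follows this path.

For (a), take $G$ linear on each edge. The slope is then negative until the end of the edge, where it vanishes, so the steps are exact. Since $\sum\ell_k/\sqrt{S_k}\le2P(a)$, the claim follows from (4.2).

For (b), put $h=S_k^{-1/2}\le a_k\le\ell_k$. At distance $t$ along edge $k$, add
$$h(1-t/\ell_k)\big(1-\exp(-t/h)\big)\frac{u_k}{\|u_k\|}$$
to the linear interpolant. The resulting $G$ is $3$–Lipschitz, has norm at most $2\|a\|$, and is unchanged at the vertices. The slope becomes $-h(1-t/\ell_k)\exp(-t/h)$. Thus the steps are exact and $f_k-f_{k+1}\le h^2=1/S_k$. Apply Lemma 4.2. □

The next lemma realizes the larger sets of curves.

**Lemma 4.4.** *With strong Wolfe steps and functions on $\mathbb R^4$,*

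(a) *$\mathcal C_M(a)\lesssim F(a)$ for the FR method;*

(b) *$\mathcal C_M(a)\lesssim F^*(a)$ for the three–term method with $\beta_k=\beta_k^{FR}$;*

(c) *$\mathcal C_M(a)\lesssim P^*(a)$ for TTCG.*

*Proof.* Assume that the relevant right side is finite.

*Step 1: the scalars.* Call $k$ a *drop* if $\gamma_k\le1/40$. Define a set $K$ of indices as follows:

- in (a), $K$ is empty;
- in (b), $K$ consists of those $k$ for which $k$ or $k+1$ is a drop;
- in (c), $K$ contains every index.

In (b) and (c), put $\lambda_k=\gamma_k^{-1}\min\{b_k,\sigma/a_{k+1}\}$ at each drop. In all other situations put $\lambda_k=0$. Here
$$b_0=0,\qquad b_{k+1}^2=b_k^2+(1/a_k+\lambda_k)^2-\gamma_k^2\lambda_k^2.$$

We shall choose unit vectors $q_k$, with $g_k=-a_kq_k$ and $u_0=q_0/a_0$, such that
$$q_{k+1}^Tu_k=\gamma_k\lambda_k\ \text{ for all }k,\qquad q_{k+1}^Tq_k=0\ \text{ for }k\in K,\tag{4.3}$$
$$u_{k+1}=u_k+\lambda_kq_k+(1/a_{k+1}-\gamma_k\lambda_k)q_{k+1}.\tag{4.4}$$
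If $\lambda_k=0$, this is the FR update with $\nu_k=0$. If $\lambda_k>0$, it is (3.1) with $r_k=1$. In (c), orthogonality gives $\beta_k^{DPRP}=\beta_k^{FR}$. So $d_k=a_k^2u_k$ is in each case the direction of the method in question.

We have $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k\in[-\sigma,0]$. By (3.2), $b_k$ has the same meaning as in Section 3. Conditions (4.3) are solvable because $\gamma_k\lambda_k\le b_k$.

In (a), $\|u_k\|^2=S_k$. In (b) and (c), we claim that $b_k\ge\varepsilon B_k$, where $\varepsilon=\min\{\sigma,1/1601\}$. At a drop, $\gamma_k^2\lambda_k^2\le\lambda_k/a_k$, so
$$b_{k+1}^2\ge b_k^2+\big(1/(2a_k)+\lambda_k\big)^2.$$
At any other index, $b_{k+1}^2=b_k^2+a_k^{-2}$, whereas $B_{k+1}^2\le B_k^2+(1601/a_k)^2$. The claim follows by induction, and it gives
$$\|u_k\|^2\ge\varepsilon^2T_k.\tag{4.5}$$

*Step 2: the cone.* Put $w_{-1}=0$, $w_k=u_k+\lambda_kq_k$ and $R_k=\|w_k\|$. The numbers $R_k^2=b_k^2+(1/a_k+\lambda_k)^2$ do not depend on how (4.3) is solved. By (4.4),
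$$w_{k+1}=w_k+\omega_kq_{k+1},\qquad\omega_k=1/a_{k+1}-\gamma_k\lambda_k+\lambda_{k+1}>0,\qquad q_{k+1}^Tw_k\ge0.$$
The vector $u_{k+1}$ lies on the segment $[w_k,w_{k+1}]$, and $\|u_k\|\le R_k\le\|u_{k+1}\|$.

Let $c=1/3$. At stage $k$ we maintain a unit vector $e$ with
$$e^Tw_{k-1}=cR_{k-1},\qquad e^Tw_k=cR_k.\tag{4.6}$$
This is possible at $k=0$. By convexity of the norm, (4.6) implies
$$e^Tu_k\ge c\|u_k\|,\qquad0\le e^Tq_k\le c\,q_k^Tw_k/R_k.$$
For $k\ge1$, the vectors $w_{k-1}$ and $w_k$ form an acute angle and span $\Pi_k=\operatorname{span}\{q_k,u_k\}$. Hence the projection of $e$ on $\Pi_k$ has norm at most $\sqrt2c$. This bound also holds for $k=0$.

To keep the same $e$ at stage $k+1$, we need $e^Tq_{k+1}=\pi$, where
$$\pi=c(R_{k+1}-R_k)/\omega_k\in[0,c].$$

*Case (i): $k\notin K$.* Then $\lambda_k=\lambda_{k+1}=0$. Put $\phi_j=1/(a_j\|u_j\|)$, $v=u_k/\|u_k\|$ and $V=\operatorname{span}\{e,v\}$. We have
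$$v^Tq_k=\phi_k,\qquad|e^Tq_k|\le c\phi_k,\qquad\pi\le c\phi_{k+1}.$$
Give $q_{k+1}$ the component $\pi(e-cv)/(1-c^2)$ in $V$. Complete it to a unit vector in the direction of the component of $q_k$ in $V^\perp$, or in any direction of $V^\perp$ if that component vanishes.

Then (4.3) holds and $e^Tq_{k+1}=\pi$. Also $\|q_{k+1}-q_k\|\lesssim\phi_k+\phi_{k+1}$, and consequently
$$\|y_k\|\le|a_{k+1}-a_k|+\min\{a_k,a_{k+1}\}\|q_{k+1}-q_k\|\lesssim|a_{k+1}-a_k|+\frac1{\|u_k\|}.\tag{4.7}$$

*Case (ii): $k\in K$ and $\gamma_k\lambda_k\le b_k/2$.* Conditions (4.3) fix the component $\xi$ of $q_{k+1}$ in $\Pi_k$, and $\|\xi\|\le1/2$. The remaining component ranges over a sphere of radius at least $\sqrt3/2$ in $\Pi_k^\perp$, a space of dimension at least two. Its inner product with $e$ therefore takes every value in $[-3/4,3/4]$. Since $|\pi-e^T\xi|\le c+c/\sqrt2<3/4$, we can arrange $e^Tq_{k+1}=\pi$.

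*Case (iii): $k\in K$ and $\gamma_k\lambda_k>b_k/2$.* Take any solution of (4.3), and choose a new unit vector $e$ satisfying (4.6) at stage $k+1$. This is possible because its required projection on $\Pi_{k+1}$ has norm at most $\sqrt2c<1$. Call $k+1$ a *break*. Here $k$ is a drop, so
$$\|u_{k+1}\|\ge\max\{\lambda_k,1/a_{k+1}\}\ge\max\{20b_k,40/a_k\}\ge17\|u_k\|.\tag{4.8}$$

*Step 3: the lengths.* Write $\Lambda_k=\sum_{i<k}\ell_i$. Set $\ell_k=\|y_k\|+6\Lambda_k$ if $k$ is a break, and $\ell_k=\|y_k\|$ otherwise.

Let $i<j$, and let $k$ be the last break before $j$, or $k=0$ if there is none. The steps $k,\dots,j-1$ lie in one cone. If $i\ge k$, then $\|x_j-x_i\|\ge(\Lambda_j-\Lambda_i)/3$. If $i<k$, then $\Lambda_j\ge7\Lambda_k$, and
$$\|x_j-x_i\|\ge(\Lambda_j-\Lambda_k)/3-\Lambda_k\ge\Lambda_j/7.$$
Thus (4.1) holds at the vertices.

By (4.8) and the monotonicity of $\|u_k\|$, the sum of $1/\|u_k\|$ over all breaks $k>i$ is at most $1/(16\|u_i\|)$. Hence, for every $N$,
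$$\sum_{k\le N}\frac{\ell_k}{\|u_k\|}\le\sum_{k\le N}\frac{\|y_k\|}{\|u_k\|}+\frac6{16}\sum_{k\le N}\frac{\ell_k}{\|u_k\|}.$$
In view of (4.2), it remains to bound $\sum\|y_k\|/\|u_k\|$.

*Step 4: the sums.* In (a), use (4.7). In (c), use $\|y_k\|\le a_k+a_{k+1}$ and (4.5).

In (b), inequality (4.7) handles $k\notin K$. At a drop, $\|y_k\|\lesssim|a_{k+1}-a_k|$. If $k+1$ is a drop and $k$ is not, then
$$\|y_k\|\lesssim|a_{k+1}-a_k|+|a_{k+2}-a_{k+1}|,\qquad\|u_{k+1}\|^2\le1601\|u_k\|^2.$$
Together with (4.5), these estimates bound the sum by a constant times $F^*(a)$. □

Combining Theorems 3.4 and 3.6 with Lemmas 4.3 and 4.4 gives the main result.

**Theorem 4.5.** *Let $a$ be a positive sequence, and let the objective range over the functions satisfying Assumption 3.1. With strong Wolfe steps, the following hold.*

1. *For FRP, $\mathcal C_M(a)\asymp P(a)$. For every CG method, $\mathcal C_M(a)\lesssim P(a)$.*
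2. *For the FR method, and for the whole two–term family, $\mathcal C_M(a)\asymp F(a)$.*
3. *For the three–term method with $\beta_k=\beta_k^{FR}$, and for the whole three–term family, $\mathcal C_M(a)\asymp F^*(a)$.*
4. *For $a$ to be a curve of TTCG, the condition $P^*(a)<\infty$ is sufficient, while boundedness and* (3.4) *are necessary.*

*With the exact line search, $\mathcal C_M(a)\asymp Z(a)$ for every CG method that is an instance of Algorithm 2.1.*

*Each relation $\asymp$ means in particular that $a$ is a convergence curve if and only if the right side is finite. The realizing functions can be taken on $\mathbb R^4$, or on $\mathbb R^{m+3}$ for methods of order $m$.*

**Corollary 4.6.** *Suppose that some CG method guarantees a property of the sequence $(\|g_k\|)$ for all strong Wolfe runs under Assumption 3.1, in all dimensions. Then FRP guarantees the same property.*

*Proof.* By part 1, every curve of FRP is a curve of the given method. □

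## 5 Comparison of the Methods

Table 1 applies Theorem 4.5 to three sequences with a parameter $p>0$. The orders of growth of $S_k$ are $k^{2p+1}$, $k(\log k)^{2p}$ and $k^{2p+1}$, respectively. In the first two rows, $T_k$ has the same order as $S_k$. In the third row, (2.3) gives $T_k$ the order $k^{4p+1}$.

**Table 1:** Values of $p$ for which the sequence is a convergence curve under (1.3)

| $a_k$ | FRP | TTCG | FR | Three–term family |
|---|---|---|---|---|
| $(k+1)^{-p}$ | $p>1/4$ | $p>1/4$ | all | all |
| $(\log(k+2))^{-p}$ | none | none | $p>1/2$ | $p>1/2$ |
| $1$ for even $k$, $k^{-p}$ for odd $k$ | $p>1/2$ | $p>1/4$ | $p>1/2$ | $p>1/4$ |

The first two rows show that the parameter (1.6) does exclude the very slow decay that FR permits. The third row shows the price of the third term. For $1/4<p\le1/2$, TTCG has a curve that no member of the two–term family can produce.

With the exact line search the distinctions disappear. All four columns are then governed by the single condition $Z(a)<\infty$.

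The next consequence shows how rarely the small gradients in (1.4) may occur.

**Corollary 5.1.** *Let $J$ be any infinite set of indices, and prescribe bounded positive values $a_k$ for $k\notin J$. There is a function on $\mathbb R^{m+3}$ satisfying Assumption 3.1 on which all CG methods of order $m$ have a common run with $\|g_k\|=a_k$ for every $k\notin J$. Its steps are exact and satisfy* (1.3).

*Proof.* Write $J=\{j_1<j_2<\cdots\}$ and put $a_{j_i}=2^{-i}/(j_{i+1}-j_i)$. The indices $j_i\le k<j_{i+1}$ contribute at most $2^{-i}\|a\|$ to $P(a)$. Apply Lemma 4.3. □

The functions constructed so far have unbounded level sets. Bounded level sets, as assumed in [7, 12], do not restore full convergence.

**Theorem 5.2.** *For every $m\ge1$ there is $f\in C^\infty(\mathbb R^{2m+2})$, equal to $\|x\|^2$ outside a ball, on which all CG methods of order $m$ have a common strong Wolfe run such that*
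$$\|x_{k+1}-x_k\|\ge\tfrac12\ \text{ for all }k,\qquad\|g_k\|=1\ \text{ whenever }2m+2\text{ divides }k.$$
*In particular, the run has a nonstationary accumulation point.*

*Proof.* Put $s=m+1$ and identify $\mathbb R^{2s}$ with $\mathbb C^s$, whose coordinate planes are numbered $0,\dots,m$. Call the positive multiples of $2s$ *marked*. Let $a_k=1$ for marked $k$ and $a_k=\exp(-Nk^2)$ otherwise, where $N$ is large. Write $\varepsilon_k=\exp(-Nk)$. The constants in $O(\cdot)$ depend only on $m$.

*The gradients.* Let $q_k$ be a unit vector in plane $k\bmod s$, and put $g_k=-a_kq_k$ and $u_k=\sum_{j\le k}q_j/a_j$. For $k<s$ the choice of $q_k$ is arbitrary. For $k\ge s$, take $q_k=\mathrm iU/|U|$, where $U\neq0$ is the component of $u_{k-1}$ in that plane. Then (2.2) holds.

The vector $q_{k+s}$ is $q_k$ rotated through the angle $\arctan(1/(a_k|U|))$, understood as $\pi/2$ for $k<s$. This angle is $\pi/2+O(\varepsilon_k)$ for unmarked $k$ and $O(\varepsilon_k)$ for marked $k$. Summing the errors gives unit vectors $\bar q_k=q_k+O(\varepsilon_k)$, $k\ge1$, such that
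$$\bar q_{k+s}=\mathrm i\bar q_k\ \text{ for unmarked }k,\qquad\bar q_{k+s}=\bar q_k\ \text{ for marked }k.$$
Moreover, $u_k/\|u_k\|=\bar v_k+O(\varepsilon_k)$, where $\bar v_k=\bar q_k$ for unmarked $k$ and $\bar v_k=\bar q_{k-1}$ for marked $k$.

*The limit polygon.* Let $\bar\ell_k=1/2$ if $k$ or $k+1$ is marked, and $\bar\ell_k=1$ otherwise. Define $z_1=0$ and $z_{k+1}=z_k+\bar\ell_k\bar v_k$. This sequence has period $8s$. In one period it goes once around a unit square in plane $0$ and twice around a unit square in every other plane.

Its projection on planes $1,\dots,m$ traverses a simple closed polygon twice, pausing only for single steps in plane $0$. In plane $0$, the points $z_k$ and $z_{k+4s}$ occupy opposite corners. Hence $z_1,\dots,z_{8s}$ are distinct. They lie in a cubic lattice of mesh $1/2$, so their mutual distances are at least $1/2$.

*The iterates.* For $k\ge1$ put $\ell_k=\bar\ell_k$, except that $(j+1)^{-2}/100$ is added when $k=8sj+1$, $j\ge0$. Let $x_{k+1}=x_k+\ell_ku_k/\|u_k\|$. For a suitable $x_1$,
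$$x_k=z_k-t_k\bar q_1+O(\varepsilon_k),\qquad t_k=\sum_{j\ge k}(\ell_j-\bar\ell_j)<\frac1{50}.$$
We have $t_k-t_{k+8s}\gtrsim k^{-2}$. So, for large $N$ and small $c>0$, the balls of radius $c(k+1)^{-2}$ about the $x_k$, $k\ge1$, are disjoint. Choose $\ell_0\ge1$ so large that this remains true after adding $x_0=x_1-\ell_0q_0$.

*The function.* Put $f_k=\sum_{j\ge k}\ell_j/(2\|u_j\|)$. Choose a smooth $\varphi$, equal to $\|x\|^2$ outside a ball, such that within distance $1/10$ of $z_k$,
$$\varphi(x)=\begin{cases}-\bar q_k^T(x-z_k),&k\text{ marked},\\0,&k\text{ unmarked}.\end{cases}$$
For marked $k$, the vector $\bar q_k$ lies in plane $0$ and is orthogonal to $\bar q_1$. Hence $f_k-\varphi(x_k)$ and $g_k-\nabla\varphi(x_k)$ are $O(\varepsilon_k)$ for all $k\ge1$.

Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Define
$$f(x)=\varphi(x)+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{c(k+1)^{-2}}\Big)\Big[f_k-\varphi(x_k)+(g_k-\nabla\varphi(x_k))^T(x-x_k)\Big].$$
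The coefficients decay exponentially and the radii only polynomially, so the series converges uniformly with all its derivatives. Thus $f$ is smooth, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

Finally, $g_{k+1}^Tu_k=0$ and $f_{k+1}-f_k=\frac12g_k^T(x_{k+1}-x_k)$, so (1.3) holds. By Definition 2.2, the sequence is a run of every CG method of order $m$. □

## 6 Conclusion

For functions that are bounded below and have a Lipschitz gradient, explicit series describe all convergence curves of the two–term and three–term families with $|\beta_k|\le\beta_k^{FR}$. They also give, up to constants, the least value of $L\Delta$ needed for each curve. When every strong Wolfe step is allowed, the FR method with Powell's test has the smallest set of curves among all CG methods in the sense of Definition 2.2. None of these methods guarantees $\|g_k\|\to0$, even for smooth functions with bounded level sets.

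These are worst-case results and do not rank the methods on typical problems. Two questions remain open here. For the particular parameter (1.6), our necessary and sufficient conditions differ by a logarithm. We also have no complete description of the curves when the level set is required to be bounded.
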